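# Epipolar Geometry Without Correspondences in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual Principal Component Pursuit (DPCP) can find a hyperplane from $N$ noisy inliers among order $N^2$ uniform outliers. Quadratically many outliers also arise when every feature of one image is paired with every feature of another. This paper solves that all-pairs problem. Given two unlabeled sets of at most $n$ random image points with unknown smooth densities, we compute the fundamental matrix in $O(n\log^2 n)$ operations, even when the fraction of shared features tends to zero. RANSAC needs order $n^7$ hypotheses for the same task. With $N$ shared features and noise level $\sigma$, the error is $O((\sigma/\sqrt N+\sigma^{3/2}n/N)\log n)$, which we prove to be minimax optimal up to the logarithm.

## 1. Introduction

DPCP (Tsakiris & Vidal, 2018) estimates the normal of a hyperplane from contaminated data $z_1,z_2,\dots$ by solving
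$$\min_{\|b\|=1}\ \sum_j |z_j^\top b|. \tag{1}$$
With $N$ inliers, it tolerates $M=O(N^2)$ independent uniform outliers (Zhu et al., 2018), and Ding et al. 2019 proved that this persists under noise. A main motivation for that work is to replace RANSAC (Fischler & Bolles, 1981) in multiple-view geometry. There, the two images $x,y$ of a scene point satisfy $x^\top F^*y=0$, where $F^*$ is the rank-two fundamental matrix (Hartley & Zisserman, 2000). The matrices $xy^\top$ of correct matches thus lie in a hyperplane with normal $F^*$.

The quadratic tolerance suggests a more radical use. Two images with $n$ features each give only $n^2$ possible matches, so one might skip feature matching and fit the hyperplane to *all* pairs. Three obstacles stand in the way. First, $M\approx n^2$ exceeds $N^2$, by a large factor if the views overlap little. Second, the false pairs are strongly dependent, and their distribution is unknown and not uniform, so the theory of (1) does not apply. Third, even listing the pairs takes quadratic time.

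Correspondence-free motion estimation has been approached by expectation-maximization (Dellaert et al., 2000), Radon transforms (Makadia et al., 2007) and branch and bound (Fredriksson et al., 2016). For partially overlapping views, we know of no earlier guarantee of subquadratic time and no characterization of the attainable accuracy. This paper provides both.

- We replace (1) by an objective whose kernel has vanishing moments. The false pairs then cancel, and global maximizers lie near $F^*$ whatever the smooth feature densities are (§2).
- We give an algorithm that needs no initialization and runs in $O(n\log^2n)$ operations if the densities have five derivatives and $N\ge n^{19/20}\log n$. Without noise it recovers $F^*$ and all correspondences exactly (§3).
- We prove that its error is minimax optimal up to a factor $\log n$, and that no method succeeds when $N^2\ll\sigma n^2$ (§4).
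- We extend the near-linear time guarantee to general smooth geometric models (§6).

## 2. Global Optimality for the All-Pairs Problem

### 2.1. Background and motivation

Fix an integer $s\ge1$ and a number $B\ge2$. Constants $c,C$ depend only on $s$ and $B$, and $n$ is large in terms of them. Write $L=\log n$, let $\mathbb S$ be the unit sphere of $\mathbb R^3$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. Let $\mathcal F$ be the set of $3\times3$ matrices of rank two and unit norm whose second singular value is at least $1/B$. Put $\operatorname{dist}(F,F')=\min_\pm\|F\pm F'\|$.

**Definition 1** (Random two-view model). *The features $(x_i,y_i)$, $i\le n$, are i.i.d. in $(\mathbb S\cup\{\emptyset\})^2$, where $\emptyset$ means "not seen in this view". A feature is seen in both views with probability $p$. It is then called a true pair, and has conditional law $\pi$. Put $N=pn$. The data are the unordered sets $\mathcal X=\{x_i\ne\emptyset\}$ and $\mathcal Y=\{y_i\ne\emptyset\}$. For some $F^*\in\mathcal F$ and $\sigma\ge0$ we assume:*

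- *(A1) On $\mathbb S$, the laws of $x_i$ and $y_i$ have densities $f,g$ of $C^s$ norm at most $B$. The marginals of $\pi$ have densities at most $B$.*
- *(A2) The residual $e=x^\top F^*y$ satisfies $|e|\le\sigma$ almost surely under $\pi$. Also $|\mathbb E_\pi[e\phi]|\le B\sigma^2$ for every 1-Lipschitz $\phi(x,y)$ with $|\phi|\le1$.*
- *(A3) $\mathbb E_\pi|x^\top Gy|\ge1/B$ for every unit-norm matrix $G$ orthogonal to $F^*$.*

The laws $f,g,\pi$ are unknown. Clutter consists of the features seen in only one view. A first-order expansion shows that (A2) holds when exact image points receive mean-zero perturbations of size at most $c\sigma$ and are renormalized. The quantity in (A3) is the population version of the permeance statistic used by Ding et al. 2019. For $\sigma=0$ it is positive exactly when the eight-point algorithm can determine $F^*$ from *labeled* pairs.

To define the objective, fix piecewise polynomial functions $\chi,\psi$ of class $C^{4s+2}$. The cutoff $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The kernel $\psi$ is even, is supported in $[-1,1]$, and for some $a>0$ satisfies
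$$|\psi|\le1,\qquad \psi(t)=1-t^2\ \ (|t|\le a),\qquad \int t^k\psi(t)\,dt=0\ \ (0\le k<2s). \tag{2}$$
To construct $\psi$, start from $(1-t^2)(1-\chi(|t|/a))$, whose moments are $O(a)$. Cancel them by subtracting an even polynomial times a fixed even nonnegative bump supported in $1/2\le|t|\le1$. The correction has size $O(a)$, so any small $a$ works.

Let $P_F$ be the orthogonal projector onto the column space of $F$, so that $x^\top Fy=\langle P_Fx,Fy\rangle$. Define
$$r_F=\frac{x^\top Fy}{\|P_Fx\|\,\|Fy\|},\qquad w_F=\chi\Big(\frac{\|P_Fx\|}{\tau}\Big)\chi\Big(\frac{\|Fy\|}{\tau}\Big),\qquad h_{F,\delta}=w_F\,\psi(r_F/\delta).$$
We set $r_F=\infty$ and $h_{F,\delta}=0$ if an argument is $\emptyset$ or the denominator vanishes. Put $\nu=1/(2B)$. The weight differs from $1$ only on caps of area $O(\tau^2)$ about the epipoles. By (A1) we can therefore fix $\tau\in(0,1)$ with
$$\pi(w_F\ne1)\le\nu/4\quad\text{for all }F\in\mathcal F. \tag{3}$$
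For a bandwidth $\delta\le1/2$, the all-pairs problem is
$$\max_{F\in\mathcal F}\ S_\delta(F):=\sum_{x\in\mathcal X}\sum_{y\in\mathcal Y}h_{F,\delta}(x,y). \tag{4}$$

Note that $h_{-F,\delta}=h_{F,\delta}$. As a function of $(P_Fx,Fy)$ on the product of two unit balls, $h_{F,\delta}$ has $k$-th derivatives $O(\delta^{-k})$ for $k\le4s+2$. The map $F\mapsto P_F$ is Lipschitz on $\mathcal F$, because $(I-P_{F'})P_F=(I-P_{F'})(F-F')F^+$. Hence
$$|h_{F,\delta}-h_{F',\delta}|\le C\operatorname{dist}(F,F')/\delta. \tag{5}$$

The true pairs contribute about $N$ to $S_\delta(F^*)$. Up to order $n^2\delta$ false pairs also contribute, but we will see that their total is only about $n\sqrt\delta$. Thus $F^*$ stands out already at the coarse bandwidth $\delta\approx N^2/n^2$. Accordingly, set
$$\delta_0=c_0\min\{p^2/L^2,\ n^{-1/(2s)}\},\qquad \varepsilon=\big(\sigma/\sqrt N+\sigma^{3/2}/p\big)L .$$
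In §2 and §3 we assume, for small constants $c_0,c_1$ chosen below, that
$$N\ge L^2/c_0,\qquad \sigma\le c_1\delta_0. \tag{6}$$
These conditions give $\delta_0\ge n^{-2}$.

### 2.2. Geometric quantities and their concentrations

In this subsection, $\mathbb E_x$ and $\mathbb E_y$ refer to *independent* $x,y$ distributed as $x_1$ and $y_1$.

**Lemma 1.** *Let $F\in\mathcal F$ and $\delta\le\delta_0$. For every $y$,*
$$\mathbb P_x[|r_F|\le\delta]\le C\delta,\qquad |\mathbb E_xh_{F,\delta}|\le C\delta/\sqrt n,$$
*and the same holds with $x$ and $y$ exchanged. Moreover $|\mathbb E_x\mathbb E_yh_{F,\delta}|\le C\delta/n$.*

*Proof.* In the column plane of $F$, let $\alpha(x)$ be the polar angle of $P_Fx$, and let $\beta(y)$ be that of $Fy$ minus $\pi/2$. Then
$$r_F(x,y)=\sin(\alpha(x)-\beta(y)). \tag{7}$$
The function $\alpha$ is a longitude on $\mathbb S$. The function $\beta$ is a longitude about $\ker F$, composed with the circle diffeomorphism induced by a $2\times2$ matrix with singular values in $[1/B,1]$. Integrating over latitudes shows that $\alpha(x)$ and $\beta(y)$ have bounded densities. This gives the probability bounds.

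The same integration shows that the images under $\alpha$ and $\beta$ of the measures $\chi(\|P_Fx\|/\tau)f(x)\,dx$ and $\chi(\|Fy\|/\tau)g(y)\,dy$ have densities $\Phi,\Psi$ of $C^s$ norm at most $C$. Their cross-correlation then has $C^{2s}$ norm at most $C$.

Let $\Xi$ be a function on the circle and $1\le k\le2s$. Substitute $t=\sin\theta/\delta$ near each zero of the sine. Taylor's theorem and (2) give
$$\Big|\int\Xi(\theta)\,\psi(\sin\theta/\delta)\,d\theta\Big|\le C\|\Xi\|_{C^k}\,\delta^{k+1}.$$
Apply this with $k=s$ to translates of $\Phi$ and $\Psi$, and with $k=2s$ to their cross-correlation. Finally use $\delta^s\le n^{-1/2}$. ∎

The next lemma handles the dependence among the false pairs.

**Lemma 2.** *Let $\delta\le1$. Suppose that a function $h(x,y)$ satisfies, for all $x,y$,*
$$|h|\le A,\quad \mathbb E_x|h|,\ \mathbb E_y|h|\le A\delta,\quad |\mathbb E_xh|,\ |\mathbb E_yh|\le A\sqrt{\delta/n},\quad |\mathbb E_x\mathbb E_yh|\le A\sqrt\delta/n.$$
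*Then for every fixed $k$, with probability at least $1-n^{-k}$,*
$$\Big|\sum_{i\ne j}h(x_i,y_j)\Big|\le C_{A,k}\,(n\sqrt\delta L+L^2).$$

*Proof.* Let $k'=k+5$. Constants here depend on $A$ and $k$. First fix disjoint index sets $I,J$, and put $H(y)=\sum_{i\in I}h(x_i,y)$.

For each fixed $y$, Bernstein's inequality gives $|H(y)|\le t:=C(\sqrt{n\delta L}+L)$, except with probability $n^{-2k'}$. By Fubini's theorem and Markov's inequality,
$$\mathbb P_y[|H(y)|>t]\le n^{-k'}$$
except with probability $n^{-k'}$. Hoeffding's inequality, applied to the terms $\mathbb E_yh(x_i,y)$, gives $|\mathbb E_yH|\le C\sqrt{\delta L}$ except with probability $n^{-k'}$. Also $\mathbb E_y|H|\le An\delta$ always holds.

Condition on $(x_i)_{i\in I}$ with these properties, and let $\widetilde H=H\mathbf 1\{|H|\le t\}$. Then
$$|\mathbb E_y\widetilde H|\le C\sqrt{\delta L}+A/n,\qquad \mathbb E_y\widetilde H^2\le\min\{t^2,\,Atn\delta\}\le Cn\delta L.$$
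The last step uses the first entry of the minimum if $n\delta\ge L$, and the second otherwise. The $(y_j)_{j\in J}$ are independent of $(x_i)_{i\in I}$, and $H=\widetilde H$ at all of them except with probability $n^{1-k'}$. A second use of Bernstein's inequality gives
$$\Big|\sum_{j\in J}H(y_j)\Big|\le C\big(n\sqrt\delta L+tL\big)\le C\big(n\sqrt\delta L+L^2\big),$$
with total failure probability $O(n^{1-k'})$.

Now label the indices by distinct nonzero vectors $v_i\in\mathbb F_2^d$, where $2^d\le2n$. For $u\in\mathbb F_2^d$, let $I_u=\{i:u\cdot v_i=0\}$ and let $J_u$ be its complement. Each ordered pair $i\ne j$ lies in $I_u\times J_u$ for exactly a quarter of the $u$. The full sum is thus four times an average of at most $2n$ sums of the above kind, and a union bound finishes the proof. ∎

**Lemma 3.** *Fix $\delta\in[n^{-5},\delta_0]$. Put $D(F)=S_\delta(F)-N\mathbb E_\pi h_{F,\delta}$ and $\omega=(n\sqrt\delta+\sqrt N)L$. With probability at least $1-n^{-2}$, every $F\in\mathcal F$ satisfies*
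$$|D(F)|\le C\omega,\qquad |D(F)-D(F^*)|\le C\omega\max\{\operatorname{dist}(F,F^*)/\delta,\ \sqrt\delta\}.$$

*Proof.* Fix $F$, and let $\lambda\ge\sqrt\delta$ denote the maximum above. By Lemma 1 and (5), both $h_{F,\delta}$ and $(h_{F,\delta}-h_{F^*,\delta})/\lambda$ satisfy the hypotheses of Lemma 2 with $A=C$. This controls the terms with $i\ne j$.

For either function, the terms with $i=j$ are independent, bounded, and nonzero with probability at most $p$. By Bernstein's inequality, their sum is within $C(\sqrt{NL}+L)$ of its mean. Since $L\le\sqrt N$, both claims hold for this $F$ except with probability $O(n^{-k})$, for any fixed $k$.

Take a union bound over an $n^{-30}$-net of $\mathcal F$ of polynomial size. By (5), $D$ is $Cn^7$-Lipschitz, so the bounds extend to all of $\mathcal F$. ∎

### 2.3. Geometry of the objective

For the rest of §2 assume $\sigma\ge n^{-5}$. Let $\rho=\operatorname{dist}(F,F^*)$, and choose the sign of $F$ so that $\|F-F^*\|=\rho\le\sqrt2$. Then
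$$F-F^*=-\tfrac{\rho^2}2F^*+\rho\sqrt{1-\rho^2/4}\;G$$
for a unit-norm $G$ orthogonal to $F^*$. Since $|x^\top Gy|\le1$, (A3) gives $\pi(|x^\top Gy|\ge\nu)\ge\nu$. As $\sigma\le\nu/5$ for large $n$, the function $\Delta=x^\top(F-F^*)y$ satisfies
$$\pi(|\Delta|\ge\nu\rho/2)\ge\nu. \tag{8}$$
Define
$$\kappa=\tfrac{\tau^2}2\min\{a,\sqrt\nu/2\},\qquad K=4/\nu,\qquad R_0=2K\sigma/\kappa,\qquad \delta_*=\frac{3R_0+\sigma}{a\tau^2}.$$
Thus $\delta_*$ is a constant multiple of $\sigma$. Choose $c_1$ in (6) so that $\sigma/\kappa\le\delta_*\le\delta_0$.

**Lemma 4.** *Let $\sigma/\kappa\le\delta\le\delta_0$. On the event of Lemma 3,*
$$\rho\le\kappa\delta\ \Rightarrow\ S_\delta(F)\ge(1-0.6\nu)N,\qquad\quad \rho\ge K\delta\ \Rightarrow\ S_\delta(F)\le(1-0.9\nu)N.$$

*Proof.* By (6), $\omega\le2\sqrt{c_0}N$. Choose $c_0$ so that Lemma 3 gives $|D(F)|\le\nu N/10$.

If $\rho\le\kappa\delta$, a true pair with $w_F\ne0$ has $|r_F|/\delta\le2\kappa/\tau^2$. So $h_{F,\delta}\ge(1-\nu/4)w_F$ on true pairs, and (3) gives $\mathbb E_\pi h_{F,\delta}\ge1-\nu/2$.

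If $\rho\ge K\delta$, then on the event in (8) we have $|r_F|\ge|x^\top Fy|\ge2\delta-\sigma\ge\delta$, so $h_{F,\delta}=0$ there. Hence $\mathbb E_\pi h_{F,\delta}\le1-\nu$. ∎

Near $F^*$, the objective is comparable to a quadratic.

**Lemma 5.** *Let $\delta=\delta_*$. On the event of Lemma 3, every $F$ with $\rho\le3R_0$ satisfies*
$$c\rho^2-C\varepsilon^2\ \le\ \frac{\delta^2}{N}\big(S_\delta(F^*)-S_\delta(F)\big)\ \le\ C(\rho^2+\varepsilon^2).$$

*Proof.* Put $q_F=w_F/(\|P_Fx\|\|Fy\|)^2$, extended by zero. Both $w_F$ and $q_F$ are bounded and Lipschitz in $(F,x,y)$, and $q_F\ge w_F$. A true pair with $w_F\ne0$ has $|r_F|\le(\rho+\sigma)/\tau^2\le a\delta$. Thus $h_{F,\delta}=w_F-q_F(e+\Delta)^2/\delta^2$ on true pairs, and
$$\delta^2(h_{F^*,\delta}-h_{F,\delta})=\delta^2(w_{F^*}-w_F)+(q_F-q_{F^*})e^2+2q_F\Delta\,e+q_F\Delta^2 .$$
The first two terms are $O(\rho\sigma^2)$. The function $q_F\Delta$ has supremum and Lipschitz constant $O(\rho)$, so the third term has $\pi$-mean $O(\rho\sigma^2)$ by (A2). By (3) and (8), the mean of the last term lies between $c\rho^2$ and $C\rho^2$.

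By Lemma 3, the random part satisfies
$$\frac{\delta^2}N|D(F)-D(F^*)|\le C\frac{\delta\omega}N\max\{\rho,\delta^{3/2}\}\le C\varepsilon(\rho+\varepsilon).$$
Since $\sigma^2\le\varepsilon$, the claim follows from $C\varepsilon\rho\le\frac c2\rho^2+C'\varepsilon^2$. ∎

### 2.4. Global optimality

Lemmas 4 and 5 immediately give the following result.

**Theorem 1.** *Assume (6) and $\sigma\ge n^{-5}$, and let $\sigma/\kappa\le\delta\le\delta_0$. With probability at least $1-2n^{-2}$:*

1. *Every global maximizer of (4) is within $K\delta$ of $F^*$.*
2. *Every $F\in\mathcal F$ within $3R_0$ of $F^*$ with $S_{\delta_*}(F)\ge S_{\delta_*}(F^*)$ is within $C\varepsilon$ of $F^*$.*

With $\delta=\sigma/\kappa$, the first part gives an error proportional to the noise level. It is the all-pairs counterpart of the global optimality theorem of Ding et al. 2019. The second part goes below the noise level. It holds even when $\sigma\gg1/n$, where each epipolar line passes within $\sigma$ of many wrong candidates.

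## 3. Convergence Analysis of the Coarse-to-Fine Algorithm

We count arithmetic operations on real numbers, with square roots, rounding and constant-size singular value decompositions at unit cost. The parameters $n,p,\sigma,s,B$ are given.

The parametrization $U\operatorname{diag}(\cos\theta,\sin\theta,0)V^\top$, with $U,V\in SO(3)$, gives $\mathcal F$ an explicit $\eta$-net of size $O(\eta^{-7})$. For local search, take an $(\eta/2)$-net of the Euclidean ball of radius $R\ge\eta$ about $\widehat F\in\mathcal F$. Replace each of its points by a nearest point of $\mathcal F$, computed from its SVD, and call the result $\mathcal N(\widehat F,R,\eta)$. This set has $O((R/\eta)^9)$ elements. If $\operatorname{dist}(\widehat F,F^*)\le R$, then all its elements are within $3R$ of $F^*$, and one is within $\eta$.

Below, $\gamma$ is a small constant. Steps 1–3 use $\max\{\sigma,n^{-5}\}$ in place of $\sigma$, which preserves (A2) and (6).

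> **Algorithm 1** Coarse-to-fine search for (4)
>
> 1. Set $\delta\leftarrow\delta_0$. Let $\widehat F$ maximize $S_\delta$, computed to within $\nu N/10$, over a $\kappa\delta$-net of $\mathcal F$.
> 2. **While** $\delta\ge2\sigma/\kappa$: halve $\delta$, then let $\widehat F$ maximize $S_\delta$ over $\mathcal N(\widehat F,2K\delta,\kappa\delta)$.
> 3. Set $R\leftarrow R_0$. **While** $\gamma R\ge\varepsilon$: let $\widehat F$ maximize $S_{\delta_*}$ over $\mathcal N(\widehat F,R,\gamma R)$, then halve $R$.
> 4. **If** $\sigma\le n^{-5}$: list the pairs with $|r_{\widehat F}|\le n^{-3}$. Replace $\widehat F$ by the unit-norm minimizer of $\sum(x^\top Fy)^2$ over these pairs.

**Theorem 2** (Near-linear time recovery). *Consider the model of Definition 1 and assume (6). With probability at least $1-C/n$, Algorithm 1 returns $\widehat F$ with*
$$\operatorname{dist}(\widehat F,F^*)\le C\Big(\frac\sigma{\sqrt N}+\frac{\sigma^{3/2}n}N\Big)\log n, \tag{9}$$
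*using*
$$O\big(n\log^2n+\delta_0^{-7}\min\{n,\delta_0^{-3}\}\log n\big) \tag{10}$$
*operations. If $s\ge5$ and $N\ge n^{19/20}\log n$, this is $O(n\log^2n)$. If $\sigma\le n^{-5}$, Step 4 lists exactly the true pairs. If $\sigma=0$, then $\widehat F=\pm F^*$.*

The proof requires evaluating (4) without listing the pairs.

**Lemma 6.** *(a) For weighted sets of at most $m$ points, $S_\delta(F)$ can be computed exactly in $O(m\log m)$ operations.*

*(b) In $O(nL)$ operations, $\mathcal X$ and $\mathcal Y$ can be replaced by weighted subsets of size $O(\delta_0^{-3})$ so that $S_{\delta_0}(F)$ changes by at most $\nu N/10$ for every $F\in\mathcal F$.*

*Proof.* (a) The weight $w_F$ is a function of $x$ times a function of $y$. By (7), for fixed $y$ the factor $\psi(r_F/\delta)$ is a polynomial of bounded degree in $(\cos\alpha(x),\sin\alpha(x))$ on each of $O(1)$ arcs. Sort the points $x$ by $\alpha(x)$ and store prefix sums of the weighted monomials. Each $y$ then costs $O(1)$ binary searches.

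(b) Partition $\mathbb R^3$ into cubes of side $\delta_0^{3/2}$, of which $O(\delta_0^{-3})$ meet $\mathbb S$. In each cube, replace the data by $O(1)$ of them, with nonnegative weights and the same moments of degree at most $4s+1$. This is Carathéodory's procedure: insert the points one at a time, and use any linear dependence among the moment vectors to set one weight to zero. It costs $O(1)$ per point.

On each cube, $h_{F,\delta_0}(\cdot,y)$ differs from a polynomial of degree $4s+1$ by at most
$$C(\delta_0^{3/2}/\delta_0)^{4s+2}=C\delta_0^{2s+1}\le C\delta_0/n,$$
and the same holds in the variable $y$. Replacing first $\mathcal X$ and then $\mathcal Y$ therefore changes the sum by at most $Cn\delta_0\le\nu N/10$. ∎

*Proof of Theorem 2.* The algorithm uses $O(L)$ deterministic bandwidths. We work on the event that Lemma 3 holds for all of them.

*Steps 1 and 2.* The gap in Lemma 4 is $0.3\nu N$, which exceeds twice the evaluation error. So Step 1 gives $\operatorname{dist}(\widehat F,F^*)\le K\delta$. In each round of Step 2, the local net contains a point within $\kappa\delta$ of $F^*$, and Lemma 4 restores this bound for the new $\delta$. At the end $\delta<2\sigma/\kappa$, so the distance is at most $R_0$.

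*Step 3.* Suppose that $\operatorname{dist}(\widehat F,F^*)\le R\le R_0$ and $\varepsilon\le\gamma R$. Let the next iterate be at distance $\rho\le3R$. Its objective value is at least that of a net point within $\gamma R$ of $F^*$. Lemma 5 gives
$$c\rho^2\le C(\gamma^2R^2+\varepsilon^2)\le2C\gamma^2R^2.$$
For $\gamma$ small, $\rho\le R/2$. The loop thus ends with distance at most $\varepsilon/\gamma$. This proves (9) for $\sigma>n^{-5}$.

*Step 4.* Now $\operatorname{dist}(\widehat F,F^*)\le Cn^{-5}$. By (A1), with probability $1-C/n$ all data points satisfy $\|P_{F^*}x\|\ge2/n$ and $\|F^*y\|\ge2/n$. Then $|r_{\widehat F}|$ and $|r_{F^*}|$ differ by $O(n^{-4})$ on all pairs, and true pairs have $|r_{F^*}|\le n^{-3}/4$. By Lemma 1, the expected number of false pairs with $|r_{F^*}|\le2n^{-3}$ is $O(1/n)$. So the list is exact with probability $1-C/n$.

Let $b=\operatorname{vec}F^*$, and let $\Gamma=\sum zz^\top$ over the true pairs, where $z=\operatorname{vec}(xy^\top)$. Apply Bernstein's inequality entrywise, together with (A3) and (A2). With probability $1-C/n$,
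$$v^\top\Gamma v\ge\frac N{2B^2}\ \text{ for all unit }v\perp b,\qquad \|\Gamma b\|\le C\big(N\sigma^2+\sigma\sqrt{NL}\big).$$
The smallest eigenvalue $\lambda$ of $\Gamma$ is at most $n\sigma^2$. Write its eigenvector as $b\cos\theta+v\sin\theta$ with $v\perp b$ of unit norm. Then $(v^\top\Gamma v-\lambda)\sin\theta=-v^\top\Gamma b\cos\theta$. This gives (9), including the case $\sigma=0$.

*Cost.* By Lemma 6, Step 1 costs $O(nL+\delta_0^{-7}\min\{n,\delta_0^{-3}\}L)$. Steps 2 and 3 have $O(L)$ rounds of $O(1)$ evaluations, each costing $O(nL)$. Step 4 costs $O(nL)$ by sorting. This proves (10). If $s\ge5$ and $p\ge n^{-1/20}L$, then $\delta_0\ge c_0n^{-1/10}$, and (10) is $O(nL^2)$. ∎

## 4. Optimality of the Error Bound

The first term of (9) is the usual rate with known correspondences. The second is the price of not knowing them. Both are necessary, even for calibrated cameras and uniform densities.

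**Theorem 3.** *There are absolute constants $B_0,c_2,c_3,c_4>0$ such that the following holds whenever $B\ge B_0$, $1/n\le p\le c_2$ and $0<\sigma\le c_2$. For every estimator $\widehat F$, there is a law satisfying Definition 1 under which, with probability at least $1/3$,*
$$\operatorname{dist}(\widehat F,F^*)\ \ge\ \begin{cases}c_3\big(\sigma/\sqrt N+\sigma^{3/2}n/N\big),& N^2>c_4\sigma n^2,\\[2pt] 1/2,& N^2\le c_4\sigma n^2.\end{cases}$$

The proof splits the data into about $1/\sigma$ independent blocks, and we first analyze one block. Write $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\mathrm{TV}\le\mathrm H$, that $\mathrm H^2$ is subadditive over products, and that neither distance increases when the data are processed.

Let $\mu$ be a finite measure on an interval. Let $W\ge0$ be a kernel whose $\mu$-integral in each variable is at most $1$. Draw a Poisson process of pairs with intensity $W\,d\mu\,d\mu$, and split each pair between two views. Add independent Poisson points to each view so that both have total intensity $\mu$. Let $P_W$ be the law of the two unlabeled sets. Let $Q$ be the law of two independent Poisson processes of intensity $\mu$.

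**Lemma 7.** *Let $(W_u)_{|u|\le1}$ be such kernels, of class $C^3$ in $u$ as elements of $L^2(\mu\otimes\mu)$. Suppose that $\|\partial_u^jW_u\|\le\eta\le1/2$ for $0\le j\le3$. Then for $|u|\le1/2$, with an absolute constant $C$,*
$$\mathrm H^2(P_{W_0},Q)\le C\eta^2,\qquad \mathrm H^2(P_{W_u},P_{W_0})\le C\eta^2u^2.$$

*Proof.* We use the multiple Wiener–Itô integrals $I_k$ of a Poisson process of intensity $\mu$ (Last & Penrose, 2017, Chapters 12 and 18). They are linear, they are orthogonal for different $k$, and $\mathbb E\,I_k(v)^2\le k!\|v\|^2$. For bounded $\phi$, let $\mathcal E(\phi)=\exp(-\int\phi\,d\mu)\prod_x(1+\phi(x))$, where the product runs over the points of the process. Then $\mathbb E[I_k(v)\mathcal E(\phi)]=\langle v,\phi^{\otimes k}\rangle$.

Applying one integral to each view, define
$$Z_u=\sum_{k\ge0}\frac1{k!}(I_k\otimes I_k)(W_u^{\otimes k}).$$
The operator $(I_k\otimes I_k)/k!$ is a contraction into $L^2(Q)$. By the product rule,
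$$\|\partial_u^j(Z_u-1)\|_{L^2(Q)}\le\sum_{k\ge1}k^j\eta^k\le C\eta\qquad(0\le j\le3). \tag{11}$$
Moreover,
$$\mathbb E_Q[Z_u\,\mathcal E(\phi)\otimes\mathcal E(\phi')]=\exp\langle W_u,\phi\otimes\phi'\rangle.$$
The Poisson generating functional gives the same value for the mean of $\mathcal E(\phi)\otimes\mathcal E(\phi')$ under $P_{W_u}$. Generating functionals determine finite signed measures on point configurations, so $Z_u=dP_{W_u}/dQ$. The first claim follows from (11) and $(\sqrt Z-1)^2\le(Z-1)^2$.

For the second claim we must handle small values of $Z_u$. By (11), Fubini's theorem and the Sobolev embedding $H^3(-1,1)\subset C^2[-1,1]$, the process $Z_u$ has a version with $C^2$ paths for which
$$\Lambda:=\max_{j\le2}\sup_{|u|\le1}|\partial_u^j(Z_u-1)|\quad\text{satisfies}\quad\mathbb E_Q\Lambda^2\le C\eta^2.$$
These paths are almost surely nonnegative, so we can use the argument of Glaeser 1963. Let $|u|\le1/2$ and $\Lambda>0$. Move from $u$ in the descending direction by $|Z_u'|/(2\Lambda)\le1/2$. Taylor's theorem gives $0\le Z_u-3(Z_u')^2/(8\Lambda)$, and so $(Z_u')^2\le3\Lambda Z_u$.

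If $Z_u<1/2$, then $\Lambda\ge1/2$, and hence $(Z_u')^2\le6\Lambda^2Z_u$. If $Z_u\ge1/2$, the same bound follows from $|Z_u'|\le\Lambda$. Thus $\sqrt{Z_u}$ is $2\Lambda$-Lipschitz on $[-1/2,1/2]$. Taking expectations proves the second claim. ∎

*Proof of Theorem 3.* Constants in this proof are absolute. Describe points of $\mathbb S$ by longitude and height, and let all heights be independent and uniform on $[-1,1]$. Fix an even density $\varphi$ supported in $[-1,1]$ with $\sqrt\varphi$ smooth, and let $q=1/100$.

Under hypothesis $t\in[0,\pi/2]$, a true pair has longitudes $\alpha$ and $\beta=\alpha+t+\sigma\zeta$, where $\alpha$ is uniform and $\zeta\sim\varphi$ is independent. For each view, a feature is a uniform point seen only in that view with probability $q-p$. The remaining features are unseen. Let
$$F_t=\frac1{\sqrt2}\begin{pmatrix}-\sin t&\cos t&0\\-\cos t&-\sin t&0\\0&0&0\end{pmatrix},\qquad\text{so that}\qquad\operatorname{dist}(F_t,F_0)=2\sin(t/2).$$

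*The assumptions hold.* The marginal densities are constant, which gives (A1). The residual $x^\top F_ty$ is $\sin(\sigma\zeta)$ times a function of the heights bounded by $1$. Setting $\zeta=0$ moves $y$ by at most $\sigma$, so the symmetry of $\zeta$ gives (A2).

For (A3), rotating the second view reduces us to $t=0$. Suppose that $x^\top Gy=0$ whenever $x,y$ have equal longitudes. Varying the heights shows that the last row and column of $G$ vanish and that its upper $2\times2$ block is antisymmetric. Thus $G$ is a multiple of $F_0$. By compactness, (A3) holds at $\sigma=0$ with an absolute constant, and the noise changes its left side by at most $\sigma$.

We use Le Cam's two-point argument. If the laws of the data under $t$ and $0$ have $\mathrm{TV}\le1/3$, then under one of them the error is at least $\sin(t/2)$ with probability at least $1/3$.

*The first term.* Even if the correspondences are revealed, the two laws satisfy $\mathrm H^2\le np\,(t/\sigma)^2\|(\sqrt\varphi)'\|_2^2$. So we may take $t=c\sigma/\sqrt N$.

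*Reduction to blocks.* The heights carry no information. The number of features seen at all is binomial with success probability below $2q$. Replacing it by a Poisson variable of the same mean changes each law by at most $2q$ in total variation (Barbour & Hall, 1984). It thus suffices to show $\mathrm{TV}\le1/4$ for the Poissonized longitudes.

Divide the circle into $m=\lceil1/\sigma\rceil$ equal arcs $A_l$. Their length lies in $[\pi\sigma,2\pi\sigma]$. Let $\mu_l$ have density $qn/(6\pi)$ on $A_l$ and its two neighbors. For $t=u\sigma$ with $|u|\le1$, define $W_u$ in block $l$ by
$$W_u\,d\mu_l\,d\mu_l=\frac N{2\pi\sigma}\,\mathbf 1_{A_l}(\alpha)\,\varphi\Big(\frac{\beta-\alpha}\sigma-u\Big)\,d\alpha\,d\beta .$$
Since $|\beta-\alpha|\le2\sigma$ on the support, the pairs stay in the three arcs. The marginal condition on $W_u$ holds for $p\le q/3$. Direct integration gives
$$\|\partial_u^jW_u\|^2=(3p/q)^2\,(|A_l|/\sigma)\,\|\varphi^{(j)}\|_2^2\le Cp^2.$$
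So Lemma 7 applies with $\eta=Cp$ when $c_2$ is small. The $\mu_l$ sum to the uniform intensity $qn/(2\pi)$, and the pair intensities sum to that of hypothesis $t$. The union of $m$ independent blocks therefore has exactly the Poissonized law $\widetilde P_t$. Consequently,
$$\mathrm H^2(\widetilde P_{u\sigma},\widetilde P_0)\le Cp^2u^2/\sigma\quad(0\le u\le1/2),\qquad \mathrm H^2(\widetilde P_0,\widetilde Q)\le Cp^2/\sigma,$$
where $\widetilde Q$ is the law of two independent uniform Poisson processes.

*Conclusion.* Choose $c_4$ so that $p^2\le c_4\sigma$ implies $\mathrm{TV}(\widetilde P_0,\widetilde Q)\le1/8$. Rotating the second view fixes $\widetilde Q$ and maps $\widetilde P_0$ to $\widetilde P_{\pi/2}$. In this case $\mathrm{TV}(\widetilde P_{\pi/2},\widetilde P_0)\le1/4$, which gives the bound $1/2$.

If $p^2>c_4\sigma$, take $u=c\sqrt\sigma/p\le1/2$, that is, $t=c\sigma^{3/2}/p$. Using the larger of this $t$ and $c\sigma/\sqrt N$ completes the proof. ∎

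## 5. Comparison with state-of-the-art

### 5.1. Comparison with DPCP and RANSAC

Suppose that both views contain order $n$ points, so that there are $M\asymp n^2$ false pairs. Ding et al. 2019 allow $M=O(N^2)$ independent uniform outliers. Theorem 2 allows dependent outliers with unknown densities, and remains near-linear in $n$ up to $M=N^{2.1}$. For $\sigma\le cn^{-1/(2s)}$ and $N\ge CL^2$, Theorems 2 and 3 locate the statistical limit at $M\asymp N^2/\sigma$, up to a factor $\log^2n$.

Seven-point RANSAC on all pairs needs order $(M/N)^7\gtrsim n^7$ hypotheses to draw one clean sample. Algorithm 1 examines $O\big((ML^2/N^2)^7+n^{7/(2s)}\big)$. Thus $M/N^2$, the ratio that governs the robustness of DPCP, replaces the outlier ratio $M/N$ in the cost of the search.

Our guarantee is asymptotic, and the constants from the nets are large. Unlike RANSAC, it needs independent features with smooth densities. We do not claim that the threshold $s\ge5$ or the condition $\sigma\le cn^{-1/(2s)}$ is sharp.

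### 5.2. Comparison with correspondence-free methods

The closest objective is that of Makadia et al. 2007, who sum an appearance similarity over all pairs satisfying the epipolar constraint. Summing over all pairs is their idea. Comparing one-dimensional projections of two views appears, for affine cameras, in Lehmann et al. 2007, and kernels with vanishing moments are standard in nonparametric statistics. What is new here is the proof that geometry alone yields a peak wide enough to be found in near-linear time, together with the optimal error.

Fredriksson et al. 2016 compute globally optimal relative poses with unknown correspondences, without a comparable time bound. General voting schemes (Aiger et al., 2021) take the candidate matches as input, which already costs order $n^2$ here. Moment matching has been used for regression without correspondences (Tsakiris et al., 2020) and for camera pose (Bhattacharjee et al., 2026), but exact moment identities fail when most features are unshared. Peng et al. 2022 solve noiseless rotation search without correspondences in $O(n\log n)$ time by matching the norms of the points. Two perspective views have no such per-point invariant.

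### 5.3. Relation to the broken sample problem

Dependence between two shuffled samples is known to survive in the correlated fluctuations of their histograms (Bai & Hsing, 2005; Jiao et al., 2025). Those works test for dependence when the joint law is known, and Gong et al. 2026 study the detection of hidden linear dependencies. The first bound in Lemma 7 is a Poisson analogue of the second-moment calculations of Bai & Hsing and Jiao et al. The second bound compares two nearby *dependent* laws, which is what an estimation rate requires.

## 6. Registration and Other Geometric Models

Steps 1 and 2 use little that is specific to two views. Let the features be as in Definition 1, but with values in compact subsets $U,V$ of Euclidean spaces of dimension at most $d$. Let $\Theta\subset\mathbb R^m$ be compact. Let $\alpha_\theta(x),\beta_\theta(y)\in\mathbb R^k$ be jointly smooth near $\Theta\times U$ and $\Theta\times V$, with derivatives in $x$ and $y$ of rank $k$. Assume that these maps, and nearest points of $\Theta$, can be computed at unit cost. Put $e_\theta=\alpha_\theta(x)-\beta_\theta(y)$. Constants may now depend on this fixed family.

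**Theorem 4.** *Replace (A1)–(A3) by the following conditions:*

- *The densities $f,g$, extended by zero, have $C^s$ norm at most $B$.*
- *For some $\theta^*\in\Theta$, $\|e_{\theta^*}\|\le\sigma$ almost surely under $\pi$.*
- *For all $\theta\in\Theta$, $\pi\big(\|e_\theta-e_{\theta^*}\|\ge\|\theta-\theta^*\|/B\big)\ge1/B$.*

*Assume (6) and $\sigma\ge n^{-5}$. Then with probability at least $1-C/n$, an estimate within $C\sigma$ of $\theta^*$ can be computed in $O\big((n+\delta_0^{-m-3d/2})\log^{k+1}n\big)$ operations.*

*Proof.* Use the kernel $h_{\theta,\delta}=\prod_{l\le k}\psi(e_{\theta,l}/\delta)$. By the rank condition, $\alpha_\theta$ can locally be taken as $k$ of the coordinates. A partition of unity and compactness then show that $\alpha_\theta(x)$ has a density of $C^s$ norm at most $C$. The same holds for $\beta_\theta(y)$. The product kernel annihilates polynomials of degree below $2s$, so the Taylor argument of Lemma 1 gives the same three bounds. Lemma 2 and a net then give the first bound of Lemma 3.

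Take $\kappa$ small, $K$ large and $\sigma\le\kappa\delta$. If $\|\theta-\theta^*\|\le\kappa\delta$, then $h_{\theta,\delta}\ge1-\nu/2$ on true pairs. If $\|\theta-\theta^*\|\ge K\delta$, then with $\pi$-probability at least $\nu$ some coordinate of $e_\theta$ exceeds $\delta$ in absolute value, and $h_{\theta,\delta}=0$ there. So Lemma 4 holds, and Steps 1 and 2 reach accuracy $C\sigma$.

For fixed $y$, the kernel is a polynomial in $\alpha_\theta(x)$ on each of $O(1)$ axis-parallel boxes. A range tree of monomial sums therefore evaluates the objective in $O(\log^kn)$ operations per point. The compression in Lemma 6 leaves $O(\delta_0^{-3d/2})$ points, and the initial net has $O(\delta_0^{-m})$ elements. This gives the stated cost. ∎

For constant overlap and $2s\ge m+3d/2$, the cost is $n$ times a power of $\log n$. Examples include rigid and affine registration of partially overlapping point clouds with smooth densities. They also include homographies on windows that avoid the line sent to infinity, and hence planar scenes, for which (A3) fails.

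## References

Aiger, D., Lynen, S., Hosang, J., and Zeisl, B. Efficient large scale inlier voting for geometric vision problems. *ICCV*, 2021.

Bai, Z. and Hsing, T. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

Bhattacharjee, S. S., Campbell, D., and Shome, R. Correspondence-free camera pose estimation by matching moments. *arXiv:2611.20797*, 2026.

Dellaert, F., Seitz, S., Thorpe, C., and Thrun, S. Structure from motion without correspondence. *CVPR*, 2000.

Ding, T., Zhu, Z., Ding, T., Yang, Y., Vidal, R., Tsakiris, M. C., and Robinson, D. P. Noisy dual principal component pursuit. *ICML*, 2019.

Fischler, M. A. and Bolles, R. C. Random sample consensus. *Communications of the ACM*, 24(6), 1981.

Fredriksson, J., Larsson, V., Olsson, C., and Kahl, F. Optimal relative pose with unknown correspondences. *CVPR*, 2016.

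Glaeser, G. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

Gong, S., Wu, Y., and Xu, J. The broken-sample problem revisited II: Detecting hidden linear dependencies. *arXiv:2611.29186*, 2026.

Hartley, R. and Zisserman, A. *Multiple View Geometry in Computer Vision*. Cambridge, 2000.

Jiao, S., Wu, Y., and Xu, J. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. *arXiv:2503.14619*, 2025.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge, 2017.

Lehmann, S., Bradley, A. P., Clarkson, I. V. L., Williams, J., and Kootsookos, P. J. Correspondence-free determination of the affine fundamental matrix. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29, 2007.

Makadia, A., Geyer, C., and Daniilidis, K. Correspondence-free structure from motion. *International Journal of Computer Vision*, 75, 2007.

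Peng, L., Tsakiris, M. C., and Vidal, R. ARCS: Accurate rotation and correspondence search. *CVPR*, 2022.

Tsakiris, M. C. and Vidal, R. Dual principal component pursuit. *Journal of Machine Learning Research*, 19(18), 2018.

Tsakiris, M. C., Peng, L., Conca, A., Kneip, L., Shi, Y., and Choi, H. An algebraic-geometric approach for linear regression without correspondences. *IEEE Transactions on Information Theory*, 66, 2020.

Zhu, Z., Wang, Y., Robinson, D., Naiman, D., Vidal, R., and Tsakiris, M. Dual principal component pursuit: Improved analysis and efficient algorithms. *NeurIPS*, 2018.
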